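# Dense triclusters and tilings of the data: what does density certify?

Claude

*Autonomous unpublished manuscript*

**Abstract** If all prime OAC-triclusters of a context are full, then they partition the data. We ask whether nearly full triclusters can likewise be thinned out to an approximate partition, or tiling. For dyadic data they can: if the OA-biclusters have average density $1-\delta$ over their generating pairs, then some of them tile the relation with relative error at most $4\delta$, and the constant is sharp. For triadic data the statement fails as badly as possible. For an absolute constant $\gamma>0$ there are contexts with arbitrarily many triples, $N$, in which *every* prime tricluster has density at least $1-N^{-\gamma}$, while every family of them has error at least $1-2N^{-\gamma}$. The empty family has error 1. We then determine, for each arity, exactly which average densities of faces of prime clusters guarantee a tiling. For triadic data it suffices to check one direction of two-dimensional slices in addition to the usual density. A linear-time pruning procedure attains the guarantees in expectation.

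**Keywords** Formal Concept Analysis · Triclustering · Prime operators · Density · Tiling · Multi-way data

## 1 Introduction and related work

Clustering of relational data aims to replace a long list of tuples by a short list of boxes. Formal concepts and their triadic and polyadic versions (Lehmann and Wille 1995; Voutsadakis 2002) are maximal boxes without empty cells, and there may be exponentially many of them. A scalable alternative takes one box per tuple, namely the box spanned by the lines of the data through that tuple. This gives the OA-biclusters of Ignatov et al. (2012), the prime OAC-triclusters of Ignatov et al. (2015), and the prime $n$-clusters of Ignatov et al. (2017).

Ignatov et al. (2015) evaluate tricluster collections by density, coverage, diversity and cardinality. They report high densities for prime triclusters, and they pose the task of reducing a collection to a subcollection that still covers the data but overlaps little. Choosing a smallest cover from a given collection is shown there to be NP-hard. This leaves a prior question: *if the prime triclusters are dense, must a good subcollection exist at all?* To our knowledge it has not been considered.

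The closest results concern graphs. Gupta et al. (2016) and Basu et al. (2022) show that a high clustering coefficient, suitably weighted, forces a decomposition into dense clusters. Cluster density is a relative of the local clustering coefficient (Ignatov et al. 2017), so one might expect the same for triclusters. Random pivoting gives approximation algorithms for correlation clustering (Ailon et al. 2008) and its bipartite version (Ailon et al. 2010). These works treat binary relations, and their clusters are built freely rather than selected from a prescribed collection.

The goal of this paper is to answer the question for every arity. We measure a subcollection by its tiling error, the relative $\ell_1$-distance between the data and the sum of the selected boxes. Densities are averaged over generating tuples. The results are as follows.

1. The optimal tiling error is at most four times the sum of the density defects of the two-dimensional slices. The constant is sharp for every arity (Theorem 1).
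2. A family of face densities either bounds the tiling error linearly or gives no bound at all. A simple closure rule decides which (Theorem 2). In particular, all faces of dimension three and higher, taken together, give no bound.
3. In the triadic case, even a lower bound on the density of every tricluster does not help. A polynomially small fraction of the triples can supply almost all the density of all triclusters (Theorem 3).
4. In the dyadic case, a vanishing fraction of the pairs can supply at most $1/3+o(1)$ of average density, and $1/3$ is sharp (Theorem 4).

One mechanism lies behind the negative results. Resampling one coordinate of a random tuple along its line preserves the uniform distribution on the data. Density resamples all coordinates at once, and synchronous resampling is known not to preserve the target distribution (Gonzalez et al. 2011). We show that with three coordinates it can push almost all the mass into a negligible set.

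We borrow three ideas. Algorithm 1 combines min-wise hashing (Broder 1997) with the selection of local minima in a random order (Luby 1986). The labelling in Lemma 4 follows the construction of graphs from systems of equations (Wenger 1991; Lazebnik and Woldar 2001). The tiling error is an $\ell_1$ version of the residual in additive box clustering (Mirkin et al. 1995).

Section 2 gives the definitions. Sections 3–6 prove the four theorems in turn, and Section 7 concludes.

## 2 Prime clusters, their faces and the tiling error

### 2.1 Contexts and prime clusters

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. An *$n$-adic context* is a nonempty relation $I\subseteq X_1\times\dots\times X_n$ on finite sets. Elements of the product are *cells*. A *line* in direction $i$ consists of all cells with given coordinates outside $i$. For $x\in I$, put
$$L_i(x)=\{a\in X_i \mid (x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_n)\in I\}.$$

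**Definition 1** The *prime cluster* generated by $x\in I$ is $T(x)=L_1(x)\times\dots\times L_n(x)$. For $A\subseteq[n]$, its *face* $T_A(x)$ has sides $L_i(x)$ for $i\in A$ and $\{x_i\}$ for $i\notin A$.

For $n=3$, the box $T(g,m,b)=(m,b)'\times(g,b)'\times(g,m)'$ is the prime OAC-tricluster. A two-dimensional face is an OA-bicluster of a slice of the context.

### 2.2 Quality criteria

The *density* of a box $T$ is $\rho(T)=|I\cap T|/|T|$.

**Definition 2** For $|A|\ge2$, the *defect* of $A$ is
$$\delta_A=1-\frac1{|I|}\sum_{x\in I}\rho(T_A(x)).$$
We write $\sigma_C=\sum_{\{i,j\}\subseteq C}\delta_{ij}$ and $\sigma=\sigma_{[n]}$.

Thus $1-\delta_{[n]}$ is the average density of the prime clusters. Here a cluster counts once per generator, whereas Ignatov et al. (2015) remove duplicates first. Theorem 3 concerns every tricluster and is independent of this convention.

**Definition 3** Let $\mathcal F$ be a set of prime clusters, and let $c(z)$ be the number of its members containing the cell $z$. The *tiling error* of $\mathcal F$ is
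$$\operatorname{err}(\mathcal F)=\frac1{|I|}\sum_z\big|\,[z\in I]-c(z)\,\big|.$$
Its minimum over all $\mathcal F$ is denoted by $\tau(I)$.

The error charges for uncovered tuples, for covered empty cells and for overlaps. It therefore combines coverage, density and diversity. The empty family shows that $\tau(I)\le1$.

**Lemma 1** *If $I$ is the disjoint union of $I_0$ and $S$, then*
$$|I|\operatorname{err}(\mathcal F)\ \ge\ |I_0|-|S|-\sum_{T\in\mathcal F}\big(|T\cap I_0|-|T\setminus I_0|\big).$$

*Proof* Bound the term of $z$ from below by $1-c(z)$ for $z\in I_0$, and by $c(z)-[z\in S]$ otherwise. □

### 2.3 Random steps along lines

An *$i$-step* from $x\in I$ replaces $x_i$ by a uniform element of $L_i(x)$. If $x$ is uniform on $I$ and $y$ is the result, then $x$ and $y$ are independent uniform tuples of $I$ on one random line. Hence $y$ is uniform on $I$, and $(x,y)$ has the same law as $(y,x)$. A sequence of steps from a uniform tuple, read backwards, is again such a sequence.

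For nonempty finite sets we use the Jaccard distance $d(P,Q)=1-|P\cap Q|/|P\cup Q|$. It is a metric (Levandowsky and Winter 1971), and directly from the definition
$$\max\Big\{\frac{|P\setminus Q|}{|P|},\frac{|Q\setminus P|}{|Q|}\Big\}\ \le\ d(P,Q)\ \le\ \frac{|P\setminus Q|}{|P|}+\frac{|Q\setminus P|}{|Q|}.\tag{1}$$
The left side is the total variation distance between the uniform distributions on $P$ and $Q$.

**Lemma 2** *Let $x$ be uniform on $I$, let $y$ be an $i$-step from $x$, and let $j\ne i$. Then*
$$\delta_{ij}\le \mathbb E\,d(L_j(x),L_j(y))\le2\delta_{ij}.$$

*Proof* Replacing $y_j$ by a uniform element of $L_j(x)$ gives a uniform cell of $T_{ij}(x)$. This cell is outside $I$ exactly when the new element is outside $L_j(y)$. So $|L_j(x)\setminus L_j(y)|/|L_j(x)|$ has mean $\delta_{ij}$. The same holds with $x$ and $y$ exchanged. Now apply (1). □

## 3 Tilings from dense slices: pruning by random orders

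### 3.1 The pruning algorithm

The algorithm keeps the tuples that come first on all their lines. Below, $x_{-i}$ is $x$ without its $i$th coordinate.

**Algorithm 1** Pruning of prime clusters

```
Input:  an n-adic context I
Output: the generators P of a family F = {T(p) | p in P}
1: choose independent uniformly random linear orders on X_1, ..., X_n
2: for all x in I and i in [n] do
3:     First[i, x_{-i}] := the smaller of x_i and the current value, if any
4: end for
5: P := {x in I | x_i = First[i, x_{-i}] for all i}
```

It uses $O(n|I|)$ dictionary operations and computes no densities. A kept tuple is the coordinatewise minimum of its cluster, so distinct kept tuples generate distinct clusters.

### 3.2 The error bound

**Theorem 1** *For every $n$-adic context, the output of Algorithm 1 satisfies $\mathbb E\operatorname{err}(\mathcal F)\le4\sigma$. Hence $\tau(I)\le4\sigma$. For every $n\ge2$, there are contexts with arbitrarily small positive $\sigma$ and $\tau(I)=4\sigma$.*

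*Proof* A tuple $x$ is kept with probability $1/|T(x)|$. So the expected total volume of $\mathcal F$ is $|I|$. If $u$ tuples of $I$ are uncovered, then
$$\sum_z\big|[z\in I]-c(z)\big|=\sum_z c(z)-|I|+2u.$$
It therefore suffices to show that a uniform $x\in I$, independent of the orders, is uncovered with probability at most $2\sigma$.

Put $y^0=x$. For $j=1,\dots,n$, obtain $y^j$ from $y^{j-1}$ by replacing its $j$th coordinate by $\min L_j(y^{j-1})$. The tuple $y^{j-1}$ depends only on $x$ and the first $j-1$ orders, so this is a $j$-step. Let $p=y^n$, and call $j$ *good* if
$$p_j=\min L_j(p)\quad\text{and}\quad x_j\in L_j(p).$$
If all $j$ are good, then $p$ is kept and $x\in T(p)$.

Fix $j$, and put $P=L_j(y^j)$ and $Q=L_j(p)$. Then $p_j=\min P$ and $p_j\in Q$. Given the whole path $y^0,\dots,y^n$, the $j$th order is uniform subject only to $p_j=\min P$. So $p_j=\min Q$ has conditional probability $|P|/|P\cup Q|$.

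Given only $y^j,\dots,y^n$, the element $x_j=y^{j-1}_j$ is uniform on $P$, by reversibility. It lies in $Q$ with probability $|P\cap Q|/|P|$. Multiplying the two probabilities, and then using the triangle inequality and Lemma 2, we get
$$\Pr[j\text{ is not good}]=\mathbb E\,d(L_j(y^j),L_j(y^n))\le2\sum_{k>j}\delta_{jk}.$$
Summing over $j$ gives $2\sigma$.

For sharpness take $I=\{(0,0),(0,1),(1,0)\}$. Its biclusters have densities $3/4$, $1$ and $1$, so $\sigma=1/12$. Both full biclusters have two cells, so they cannot partition $I$, and $\tau(I)=1/3$. Adding isolated pairs on new objects and attributes multiplies $\sigma$ and $\tau$ by the same factor. Appending constant coordinates changes neither. □

For $n=2$, the number $\sigma$ is one minus the average density. Dense biclusters therefore always contain a good tiling.

## 4 Which face densities certify a tiling

### 4.1 From a face to its slices

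**Lemma 3** *Let $A=C\cup\{j\}$ with $j\notin C$, and let $i\in C$. Then $\delta_{ij}\le4\delta_A+8\sigma_C$.*

*Proof* List $C$ as $c_1=i,c_2,\dots,c_r$. Let $x=y^0$ be uniform on $I$, let $y^t$ be a $c_t$-step from $y^{t-1}$, and put $w=y^r$.

Step $t$ draws from $L_{c_t}(y^{t-1})$. Conditionally on the past, couple it optimally with a uniform draw from $L_{c_t}(x)$. The latter draws are independent given $x$. By (1) and Lemma 2, the two draws at step $t$ differ with probability at most
$$\mathbb E\,d(L_{c_t}(x),L_{c_t}(y^{t-1}))\le2\sum_{u<t}\delta_{c_uc_t}.$$
So, with probability at least $1-2\sigma_C$, the tuple $w$ coincides with a uniform cell of $T_C(x)$. Replacing $w_j$ by a uniform element of $L_j(x)$ now shows that
$$\mathbb E\,\frac{|L_j(x)\setminus L_j(w)|}{|L_j(x)|}\le\delta_A+2\sigma_C.$$
The reversed path gives the same bound with $x$ and $w$ exchanged. Hence $\mathbb E\,d(L_j(x),L_j(w))\le2\delta_A+4\sigma_C$.

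Let $\tilde x$ be another $i$-step from $x$, independent of the path given $x$. Then $x,\tilde x,y^1$ are independent uniform tuples on one random line. Thus $(\tilde x,w)$ has the same law as $(x,w)$. By Lemma 2 and the triangle inequality,
$$\delta_{ij}\le\mathbb E\,d(L_j(x),L_j(\tilde x))\le4\delta_A+8\sigma_C.\qquad\square$$

Together with Theorem 1 this gives the following.

**Corollary 1** *Every triadic context satisfies $\tau(I)\le32\,\delta_{123}+68\,\delta_{12}$.*

### 4.2 The characterisation

We count the empty set and singletons as cliques of any graph.

**Definition 4** Let $\mathcal A$ be a family of subsets of $[n]$, each of size at least two. Its *closure graph* $\Gamma(\mathcal A)$ is built from the edgeless graph on $[n]$ by applying the following rule as long as it adds edges: if $A\in\mathcal A$ and $A\setminus\{j\}$ is a clique for some $j\in A$, make $A$ a clique.

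**Theorem 2**

(a) *If $\Gamma(\mathcal A)$ is complete, then every $n$-adic context satisfies $\tau(I)\le K_n\max_{A\in\mathcal A}\delta_A$, where $K_n$ depends only on $n$. Algorithm 1 attains this bound in expectation.*

(b) *Otherwise, for every $\varepsilon>0$ there is an $n$-adic context with $\delta_A\le\varepsilon$ for all $A\in\mathcal A$ and $\tau(I)\ge1-\varepsilon$.*

*Proof* (a) When the rule adds an edge $ij$, Lemma 3 bounds $\delta_{ij}$ linearly in terms of $\delta_A$ and the defects of earlier edges. There are at most $\binom n2$ such applications. Theorem 1 finishes the proof.

(b) Put $\Gamma=\Gamma(\mathcal A)$, and let $\mathcal B$ consist of the members of $\mathcal A$ that are not cliques. Since the rule adds no further edges, a clique contained in $A\in\mathcal B$ misses at least two elements of $A$.

*The factors.* Choose a non-edge $ij$ of $\Gamma$. Let $D$ be the incidence relation of the projective plane of order 3, placed in coordinates $i,j$, with the other coordinates constant. Every prime cluster of $D$ has density $7/16$. A clique $C$ does not contain both $i$ and $j$, so all faces $T_C$ in $D$ are full.

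For $A\in\mathcal B$, define a context $E_A$ whose coordinates outside $A$ are constant. A tuple is given by a letter $f\in[q]$ and a clique $Z\subseteq A$. It has the symbol $*$ in the positions of $Z$, and $f$ in the other positions of $A$.

At least two positions show $f$. So for $h\in A$, the side $L_h$ equals $\{f,*\}$ if $Z\cup\{h\}$ is a clique, and $\{f\}$ otherwise. For a clique $C$, the set
$$Z\cup\{h\in C\cap A\mid Z\cup\{h\}\text{ is a clique}\}$$
is again a clique. Hence all faces $T_C$ in $E_A$ are full.

*The context.* Let $I_0$ be the direct product of $D$ and $s$ copies of each $E_A$. That is, the $h$th coordinate of a tuple lists the $h$th coordinates in all factors. Faces in $I_0$ are products of faces in the factors.

Put $r=s|\mathcal B|$. Then $|I_0|\ge q^r$, and a line contains at most $k=4\cdot2^r$ tuples of $I_0$. We fix $s$ with $(1-4^{-n})^s\le\varepsilon/2$ and let $q\to\infty$. Implied constants do not depend on $q$.

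Let $S$ be the set of cells that lie in a prime cluster of $I_0$ and in which some copy of some $E_A$ shows $*$ in all positions of $A$. These cells are outside $I_0$. Each is specified by its $D$-component, its star positions and at most $r-1$ letters. Thus $|S|=O(|I_0|/q)$. Put $I=I_0\cup S$.

Call $x\in I_0$ *ordinary* if no line through $x$ meets $S$. Its faces are then the same in $I$ and in $I_0$. All but at most $(nk+1)|S|$ tuples of $I$ are ordinary.

*The defects.* If $A\in\mathcal A$ is a clique, then $T_A(x)$ is full for ordinary $x$, so $\delta_A=O(1/q)$.

Let $A\in\mathcal B$. Working in $I_0$, choose a uniform tuple $x$ and a uniform cell of $T_A(x)$. In each copy of $E_A$, the tuple has $Z=\emptyset$ with probability at least $2^{-n}$. Given this, the cell is starred throughout $A$ with probability at least $2^{-n}$. The copies are independent, so
$$\delta_A\le(1-4^{-n})^s+O(1/q).$$

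*The tiling error.* We apply Lemma 1. A cluster with an ordinary generator has at most $7/16$ of its cells in $I_0$, so its term in the sum is negative. Any box with more than half of its cells in $I_0$ has all sides shorter than $2k$. Hence each of the $O(|S|)$ remaining clusters contributes at most $(2k)^n$. Therefore $\tau(I)\ge1-O(1/q)$, and a large $q$ completes the proof. □

For example, the $n-1$ sets $\{1,2\},\{1,2,3\},\dots,[n]$ certify a tiling. A family without a two-element set has an edgeless closure graph and certifies nothing.

## 5 Contexts in which every tricluster is dense and no tiling exists

Theorem 2 concerns averages, so the tuples of $S$ in its proof may generate sparse clusters. For $n=3$ we now make every tricluster dense, and keep the context polynomial in the inverse accuracy.

### 5.1 Separating the triclusters

**Lemma 4** *Let $\Omega\subseteq V_1\times V_2\times V_3$ be a context with all $|V_i|\le2^\nu$. There is a context $\Omega^*$ with $|\Omega^*|=2^{72\nu}|\Omega|$, and a coordinatewise map $\pi:\Omega^*\to\Omega$ that takes each $L_i(x)$ bijectively onto $L_i(\pi x)$, with the following property. If $x\in\Omega^*$, $i\ne j$, $y_i\in L_i(x)\setminus\{x_i\}$ and $y_j\in L_j(x)\setminus\{x_j\}$, then*

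(a) *no triple of $\Omega^*$ has both coordinates $y_i$ and $y_j$;*

(b) *the pair $(y_i,y_j)$ determines $x$.*

*Proof* Indices are taken modulo 3, so we may assume $j=i+1$. Embed each $V_i$ in the field $\mathbb F$ of order $2^\nu$, and put $\lambda(u,v)=(uv,u^2v,uv^2)$.

One *round* replaces $V_i$ by $V_i\times\mathbb F^3\times\mathbb F^3$. A triple $x$ with $x_i=(v_i,a_i,b_i)$ belongs to the new relation if $v\in\Omega$ and
$$a_i+b_{i+1}=\lambda(v_i,v_{i+1})\qquad(i=1,2,3).\tag{2}$$
The number of triples is multiplied by $2^{9\nu}$, and the new sets have at most $2^{7\nu}$ elements. Given $x_{i-1}$ and $x_{i+1}$, each $\tilde v_i\in L_i(v)$ extends uniquely by (2). So lines map bijectively to lines.

Let $y_h=(\tilde v_h,\tilde a_h,\tilde b_h)\in L_h(x)\setminus\{x_h\}$ for $h=i,i+1$. Then $\tilde v_h\ne v_h$. We need three facts.

**F1.** *The pair $(y_i,y_{i+1})$ violates (2) and determines $v_i$ and $v_{i+1}$.* Indeed, applying (2) to $x$ and to its two neighbours gives
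$$\lambda(\tilde v_i,\tilde v_{i+1})-\tilde a_i-\tilde b_{i+1}=(\tilde v_i-v_i)(\tilde v_{i+1}-v_{i+1})\cdot(1,\ \tilde v_i+v_i,\ \tilde v_{i+1}+v_{i+1}),$$
and the scalar factor is nonzero.

**F2.** *The pair $(x_i,y_i)$ determines $v$.* The first entries of $\tilde a_i-a_i$ and $\tilde b_i-b_i$ are $(\tilde v_i-v_i)v_{i+1}$ and $(\tilde v_i-v_i)v_{i-1}$.

**F3.** *The data $v,y_i,y_{i+1}$ determine $x$.* By (2) for the two neighbours, $y_i$ gives $b_{i+1}$ and $a_{i-1}$, while $y_{i+1}$ gives $b_{i-1}$ and $a_i$. Then (2) for $x$ gives $b_i$ and $a_{i+1}$.

Perform two rounds, obtaining $\Omega'$ and then $\Omega^*$. The size grows by the factor $2^{9\nu}\cdot2^{63\nu}$. Claim (a) is F1 for the second round.

For (b), let bars denote images at the level of $\Omega'$. From $(y_i,y_{i+1})$ we read off $\bar y_i$ and $\bar y_{i+1}$, and F1 for the second round gives $\bar x_i$. Then F2 and F3 for the first round give $\pi x$ and $\bar x$. Finally, F3 for the second round gives $x$. □

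### 5.2 The construction

**Theorem 3** *Let $\gamma=1/200000$. There are triadic contexts $I$ with arbitrarily large $N=|I|$, and subsets $S\subseteq I$, such that*

(i) *$|S|\le N^{1-\gamma}$;*

(ii) *every prime tricluster of $I$ has at least a fraction $1-N^{-\gamma}$ of its cells in $S$;*

(iii) *every prime tricluster of the context $I\setminus S$ has density at most $N^{-\gamma}$;*

(iv) *$\tau(I)\ge1-2N^{-\gamma}$.*

*Proof* Each triple will store a word, and each coordinate will see only part of it. Two coordinates of a triple see the whole word. The three coordinates of a typical cell of its tricluster do not.

*The base.* Let $s\ge12$, and let $J$ be a set of $\nu=376s$ positions. Let $\Omega$ consist of the ordered triples of pairwise disjoint subsets of $J$ of size $124s$. Take $\Omega^*$ and $\pi$ from Lemma 4.

For an element $v$ of a ground set of $\Omega^*$, write $U(v)\subseteq J$ for its image under $\pi$. For $x\in\Omega^*$, let
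$$W(x)=J\setminus\big(U(x_1)\cup U(x_2)\cup U(x_3)\big),$$
so that $|W(x)|=4s$. As $v$ runs through $L_i(x)$, the set $U(v)$ runs once through all $124s$-subsets of $U(x_i)\cup W(x)$. In particular $|L_i(x)|\le2^{128s}$, and
$$U(v_i)\cap U(v_j)\subseteq W(x)\quad\text{for } v_i\in L_i(x),\ v_j\in L_j(x),\ i\ne j.\tag{3}$$

Put
$$G_i(x)=\{v\in L_i(x)\ :\ |W(x)\setminus U(v)|<s\}.$$
Note that $x_i\notin G_i(x)$. For uniform $v\in L_i(x)$, the complement of $U(v)$ in $U(x_i)\cup W(x)$ is a uniform $4s$-subset of a $128s$-set. It contains a given $s$-subset of $W(x)$ with probability at most $32^{-s}$, and there are at most $16^s$ such subsets. Hence
$$|G_i(x)|\ge(1-2^{-s})|L_i(x)|.\tag{4}$$

*The main part.* Let $q=2^{385}$. The set $X_i$ consists of the pairs $(v,h)$, where $v$ is in the $i$th ground set of $\Omega^*$ and $h:J\setminus U(v)\to[q]$. For a word $f:J\to[q]$, write $v^f=(v,f|_{J\setminus U(v)})$. Define
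$$I_0=\{x^f=(x_1^f,x_2^f,x_3^f)\mid x\in\Omega^*,\ f\in[q]^J\}.$$
The sets $U(x_i)$ are disjoint, so any two coordinates of $x^f$ determine $f$. Therefore $|I_0|=q^\nu|\Omega^*|$, and in $I_0$ we have $L_i(x^f)=\{v^f\mid v\in L_i(x)\}$.

*The small part.* For $x\in\Omega^*$ and $g:J\setminus W(x)\to[q]$, let $B(x,g)$ be the box whose $i$th side is
$$\{(v,h)\in X_i\mid v\in G_i(x),\ h=g\text{ on }J\setminus(U(v)\cup W(x))\}.$$
Fewer than $s$ letters of $h$ are free, so each side has at most $2^{128s}q^s$ elements. Let $S$ be the union of these boxes. Then
$$|S|\le|\Omega^*|\,q^{\nu-4s}\,(2^{128s}q^s)^3=2^{-s}|I_0|.\tag{5}$$
Put $I=I_0\cup S$.

*The triclusters.* Consider two coordinates $(v_i,h_i)$ and $(v_j,h_j)$ of a cell of $B(x,g)$. By Lemma 4(a), they do not occur together in a triple of $I_0$. By Lemma 4(b), they determine $x$. They then determine $g$: by (3), every position outside $W(x)$ is in the domain of $h_i$ or of $h_j$.

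So a line that meets $B(x,g)$ meets neither $I_0$ nor any other of these boxes. In particular, $S\cap I_0=\emptyset$. A triple of $S$ generates its own box, which lies in $S$. A triple $x^f$ generates the same tricluster in $I$ as in $I_0$. This tricluster contains
$$\prod_{i=1}^3\{v^f\mid v\in G_i(x)\}\ \subseteq\ B\big(x,f|_{J\setminus W(x)}\big).$$
By (4), at least a fraction $1-3\cdot2^{-s}$ of its cells is in $S$. Consequently at most a fraction $3\cdot2^{-s}$ is in $I_0$.

*The size.* Since $|\Omega|\le2^{3\nu}$, we have
$$N\le2q^\nu|\Omega^*|\le2^{460\nu+1}=2^{172960s+1}.$$
For $s\ge12$ this gives $3\cdot2^{-s}\le N^{-\gamma}$. Together with (5), this proves (i)–(iii). Every prime tricluster has at most half of its cells in $I_0$, so Lemma 1 gives $\tau(I)\ge(N-2|S|)/N$, which proves (iv). □

We have not optimised $\gamma$, but neither power law in (i) and (ii) can be replaced by a superpolynomial rate. Suppose that every prime tricluster has at least a fraction $1-\varepsilon$ of its cells in $S$.

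- A tricluster has at most $N^3$ cells. So $\varepsilon<N^{-3}$ forces $S=I$.
- If $x$ is uniform on $I$ and $z$ is uniform on $T(x)$, then $z_i$ has the law of $x_i$. So, with probability at least $1-3\varepsilon$, each $x_i$ is the $i$th coordinate of some triple of $S$. Hence $|S|^3\ge(1-3\varepsilon)N$.

## 6 The share of a small set in the dyadic case

For $S\subseteq I$, let
$$\mu(S)=\frac1{|I|}\sum_{x\in I}\frac{|S\cap T(x)|}{|T(x)|}$$
be the part of the average density that is supplied by $S$. In Theorem 3, $|S|/|I|\to0$ while $\mu(S)\to1$. For two coordinates the largest possible limit is $1/3$.

**Theorem 4** *In a dyadic context, every $S\subseteq I$ satisfies*
$$\mu(S)\le\frac13+\frac{2|S|}{|I|}.$$
*For every $\varepsilon>0$ there are a dyadic context and a set $S\subseteq I$ with $|S|\le\varepsilon|I|$ and $\mu(S)\ge1/3-\varepsilon$.*

*Proof* We use the usual notation $g'$ and $m'$ for the neighbourhoods of an object and an attribute. Choose $(g,m)\in I$ uniformly. Then choose $\tilde g\in m'$ and $\tilde m\in g'$ uniformly and independently, so that $\mu(S)=\Pr[(\tilde g,\tilde m)\in S]$.

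For a fixed pair $(a,b)\in I$,
$$\Pr\big[(\tilde g,\tilde m)=(a,b),\ |\tilde g'|\le|g'|\big]\le\frac1{|I|}\sum_{m\in a'}\sum_{g\in m'}\frac1{|m'|\,|a'|}=\frac1{|I|}.$$
The same bound holds with the condition $|\tilde m'|\le|m'|$. These two events contribute at most $2|S|/|I|$ to $\mu(S)$.

Given $(g,m)$, let $u$ and $v$ be the probabilities of $|\tilde g'|>|g'|$ and of $|\tilde m'|>|m'|$. The remaining event has probability $\mathbb E\,uv$. Now $\mathbb E\,u^2$ is the probability that the first of three independent uniform elements of $m'$ has strictly the smallest degree. So $\mathbb E\,u^2\le1/3$, and likewise $\mathbb E\,v^2\le1/3$. The Cauchy–Schwarz inequality gives $\mathbb E\,uv\le1/3$.

For sharpness, take integers $k<\ell$ and $q$.

- An object of *level* $a\in[\ell]$ consists of a word in $[q]^k$ and a tag in $[q]^a$.
- An attribute of level $b\in[\ell]$ consists of a word in $[q]^k$ and a tag in $[q]^{\ell-b}$.
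- They are incident if their *gap* $t=a-b$ is at most $k$ and their words share the first $\max\{t,0\}$ letters.

Let $S$ consist of the incidences with $t<0$, and of those with $0\le t<k$ whose words share the first $t+1$ letters.

For two levels with $0\le t\le k$, there are $q^{2k+\ell}$ incidences. Between these levels an object has $q^{k+\ell-a}$ neighbours, and an attribute has $q^{k+b}$. For $t<0$, all three expressions are multiplied by $q^t$. Hence $|S|/|I|\to0$ as $q\to\infty$.

Let $t,t_1,t_2$ be the gaps of $(g,m)$, $(\tilde g,m)$ and $(g,\tilde m)$. Let $q\to\infty$ and then $\ell\to\infty$. By the counts above, these gaps become independent and uniform on $\{0,\dots,k\}$.

Suppose $0\le t_1,t_2<t$. Then the words of $\tilde g$ and $\tilde m$ share the first $\min\{t_1,t_2\}$ letters, while their gap is $t_1+t_2-t<\min\{t_1,t_2\}$. So $(\tilde g,\tilde m)\in S$. The limiting probability of this event is $\sum_{t=0}^k t^2/(k+1)^3$, which tends to $1/3$ as $k\to\infty$. □

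## 7 Conclusion

High density certifies that OA-biclusters contain a good tiling of the data. For prime triclusters it does not, even when every tricluster is nearly full. The missing information lies in the two-dimensional slices, and for triadic data one direction of slices is enough. Slice defects can be estimated by the same sampling as the usual density, so they can be reported alongside it. When the relevant defects are small, Algorithm 1 extracts a good tiling in expectation.

Our negative results are worst-case statements. The contexts of Theorem 3 are far larger than real datasets, and we have run no experiments. The following questions remain:

- What is the best exponent $\gamma$ in Theorem 3?
- Does Theorem 2(b) still hold, for every family $\mathcal A$, if each individual face $T_A(x)$ is required to be dense?
- How large is the gap between $\delta_{123}$ and the slice defects in folksonomy data?

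## References

Ailon, N., Avigdor-Elgrabli, N., & Liberty, E. (2010). An improved algorithm for bipartite correlation clustering. arXiv:1012.3011.

Ailon, N., Charikar, M., & Newman, A. (2008). Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5).

Basu, S., Bera, S. K., & Seshadhri, C. (2022). Spectral triadic decompositions of real-world networks. arXiv:2211.06352.

Broder, A. Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pp. 21–29.

Gonzalez, J., Low, Y., Gretton, A., & Guestrin, C. (2011). Parallel Gibbs sampling: From colored fields to thin junction trees. In *AISTATS 2011*, pp. 324–332.

Gupta, R., Roughgarden, T., & Seshadhri, C. (2016). Decompositions of triangle-dense graphs. *SIAM Journal on Computing*, 45(2), 197–215.

Ignatov, D. I., Gnatyshak, D. V., Kuznetsov, S. O., & Mirkin, B. G. (2015). Triadic Formal Concept Analysis and triclustering: Searching for optimal patterns. *Machine Learning*, 101, 271–302.

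Ignatov, D. I., Kuznetsov, S. O., & Poelmans, J. (2012). Concept-based biclustering for internet advertisement. In *ICDM Workshops*, pp. 123–130.

Ignatov, D. I., Semenov, A., Komissarova, D., & Gnatyshak, D. V. (2017). Multimodal clustering for community detection. arXiv:1702.08557.

Lazebnik, F., & Woldar, A. J. (2001). General properties of some families of graphs defined by systems of equations. *Journal of Graph Theory*, 38(2), 65–86.

Lehmann, F., & Wille, R. (1995). A triadic approach to Formal Concept Analysis. In *ICCS 1995*, pp. 32–43.

Levandowsky, M., & Winter, D. (1971). Distance between sets. *Nature*, 234, 34–35.

Luby, M. (1986). A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15(4), 1036–1053.

Mirkin, B., Arabie, P., & Hubert, L. J. (1995). Additive two-mode clustering: The error-variance approach revisited. *Journal of Classification*, 12, 243–263.

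Voutsadakis, G. (2002). Polyadic concept analysis. *Order*, 19(3), 295–304.

Wenger, R. (1991). Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *Journal of Combinatorial Theory, Series B*, 52(1), 113–116.
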